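# Deep ReLU Networks Outperform Every Linear Method in Approximating Nonlinear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for approximating functionals with a prescribed modulus of continuity give no reason to prefer neural networks to interpolation, polynomial expansions or kernel methods. We show that networks are strictly better when the error is measured in $L^q(\mu)$, where $\mu$ is the distribution of the input function and $2<q<\infty$. Let the input have independent coefficients of size $j^{-\alpha-1/2}$, and let the target have modulus of continuity $\omega$. Functional ReLU networks with $M$ weights have the exact rate $\omega((\log M)^{-\alpha-1})$ for every finite $q$, and three hidden layers attain it. The exact rate of the best linear method of rank $M$ is
$$\omega\big((\log M)^{-\alpha-1+\frac1\pi\arcsin(1-2/q)}\big).$$
For Hölder functionals, linear methods therefore need superpolynomially more parameters. In regression, linear estimators need superpolynomially more samples than a network estimator, which is minimax optimal.

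## 1 Introduction

A central task in the theory of deep learning is to identify problems on which neural networks do better than classical linear schemes. Universality [8] and rates for smooth functions [27] do not settle this, since polynomials and splines have the same properties. For a Hölder ball in finitely many variables, linear approximation has the best order among all methods whose parameters depend continuously on the target [9]. Very deep networks with discontinuous weight selection save only a square root in the number of parameters [28]. Advantages have been established mainly for other classes, such as Barron's class [3] and spatially inhomogeneous Besov classes [26].

In functional data analysis the input is itself a function. Networks for such inputs, and their universality, were studied in [23, 25], and Mhaskar and Hahm [19] obtained rates for smooth activation functions. Song, Fan, Chen and Zhou [24] treated the ReLU. For $\lambda$-Hölder functionals on the unit ball of $C^\beta([-1,1]^s)$, they constructed networks with $M$ weights and uniform error
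$$O\big((\log M/\log\log M)^{-\beta\lambda/s}\big).\tag{1}$$
Their network is a piecewise linear interpolant and depends linearly on the target. This leaves open whether functional networks can do anything on this class that linear methods cannot.

For learning, the relevant error is an average over the input distribution. Logarithmic lower bounds in this setting appear in [14, 15]. Mean square approximation by polynomials is analyzed in [1, 5], and minimax risks under product measures in [2, 17].

In this paper we find the exact $L^q$ rates of both ReLU networks and linear methods for $2<q<\infty$, and show that they differ. To our knowledge, this is the first separation of the two for functionals restricted only by a modulus of continuity. Our network splits the target into dyadic scales, approximates each piece in mean square, and clips it at its natural size. For the linear lower bound, we associate a polynomial in one complex variable with an arbitrary linear method. Accuracy forces this polynomial to be nearly bounded in a sector, and low rank forces it to decay. The maximum principle limits how far both can happen.

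Section 2 defines the approximation schemes, and Section 3 states the assumptions and main results. Section 4 gives the constructions, the lower bounds and the proofs of the theorems. Section 5 contains a discussion, and the Appendix proves three auxiliary lemmas.

## 2 Definition of functional networks and linear methods

Let $\mathcal H=L^2([-1,1]^s)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\sigma(u)=\max\{u,0\}$, and let $\sigma_{\mathbf b}(\mathbf x)=(\sigma(x_i+b_i))_i$. We use the networks of [23, 24].

**Definition 1 (Parametric functional net).** Given $v_1,\dots,v_{d_0}\in\mathcal H$, a parametric functional net with $J$ hidden layers is a functional
$$\Theta(f)=\mathbf a'\sigma_{\mathbf b_J}W_J\cdots\sigma_{\mathbf b_1}W_1\big(\langle f,v_1\rangle,\dots,\langle f,v_{d_0}\rangle\big)'.$$
We write $\mathcal N_M$ for the set of these nets, with any depth and any $v_k$, for which $\mathbf a$, the $W_j$ and the $\mathbf b_j$ together have at most $M$ nonzero entries.

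Let $\mu$ be a probability measure on $\mathcal H$, and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$.

**Definition 2 (Linear method).** A linear method of rank $M$ is a linear map $A$ from the span of the target class into $L^q(\mu)$ whose range has dimension at most $M$. We allow $A$ to be random. Its error at $F$ is $(\mathbb E\|F-AF\|_q^q)^{1/q}$.

**Remark 1.** The map $A$ may depend arbitrarily on $\mu$, $q$ and the target class. Examples include the interpolant of [24], filtered orthogonal expansions, and least squares on fixed or random features. Kernel ridge regression, Nadaraya–Watson and nearest neighbor rules on $M$ samples are also included, provided their tuning does not depend on the responses.

## 3 Main results on rates of approximation

### 3.1 Assumptions on input distribution and target functional

Let $\{\varphi_j\}$ be an orthonormal system in $\mathcal H$ and let $\alpha>0$. We assume that $\mu$ is the law of
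$$X=\sum_{j\ge1}\rho_j\xi_j\varphi_j,\qquad \rho_j\asymp j^{-\alpha-1/2}.\tag{2}$$
Here $\xi_j=\psi(z_j)$, the $z_j$ are independent standard normal variables, $\psi$ is strictly increasing and Lipschitz, and $\xi_j$ has a bounded density.

**Remark 2.** Every centered Gaussian process with covariance eigenvalues of order $j^{-2\alpha-1}$ satisfies (2). For Brownian motion, $\alpha=1/2$.

**Remark 3.** Let $\beta>0$ be a noninteger. Take $\xi_j$ uniform on $[-1,1]$, let the $\varphi_j$ be sufficiently smooth compactly supported wavelets ordered by level, and let $\rho_j=cj^{-\beta/s-1/2}$. For small $c$, the measure $\mu$ lives on the unit ball of $C^\beta([-1,1]^s)$, the input set of [24]. Here $\alpha=\beta/s$.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. The target class is
$$\mathcal F_\omega=\{F:\mathcal H\to\mathbb R:\ |F(0)|\le1,\ |F(f)-F(g)|\le\omega(\|f-g\|)\text{ for all }f,g\}.$$
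Concavity gives
$$\omega(ar)\le\max\{1,a\}\,\omega(r),\qquad a,r>0.\tag{3}$$
In particular $\omega(r)\ge r$ for $r\le1$. Constants $c,C$ depend only on $\mu$. Constants $c_q,C_q$ and those implied by $\asymp$ may also depend on $q$.

### 3.2 Exact rates

**Theorem 1.** *Let $1\le q<\infty$. For $M\ge3$,*
$$\sup_{F\in\mathcal F_\omega}\ \inf_{\Theta\in\mathcal N_M}\|F-\Theta\|_q\asymp\omega\big((\log M)^{-\alpha-1}\big).$$
*The upper bound is attained by nets with three hidden layers that do not depend on $q$. Their first two hidden layers do not depend on $F$, and their other weights are continuous affine functions of $F$.*

For $2<q<\infty$ put
$$\theta_q=\frac1\pi\arcsin\Big(1-\frac2q\Big)\in\Big(0,\frac12\Big).$$

**Theorem 2.** *Let $2<q<\infty$. For $M\ge3$,*
$$\inf_A\ \sup_{F\in\mathcal F_\omega}\big(\mathbb E\|F-AF\|_q^q\big)^{1/q}\asymp\omega\big((\log M)^{-\alpha-1+\theta_q}\big),$$
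*where $A$ ranges over the linear methods of rank $M$. A deterministic method attains the upper bound.*

For example, take Lipschitz functionals of Brownian motion and $q=4$. Networks have the rate $(\log M)^{-3/2}$, whereas the best linear method has the rate $(\log M)^{-4/3}$. Accuracy $\varepsilon$ requires $\log M\asymp\varepsilon^{-2/3}$ in the first case and $\log M\asymp\varepsilon^{-3/4}$ in the second.

The separation carries over to learning. Let $f_1,\dots,f_N$ be independent draws from a known $\mu$, and observe $y_i=F(f_i)+\epsilon_i$ with independent standard normal noise. The risk of an estimator is
$$\mathcal R_q(\widehat F)=\sup_{F\in\mathcal F_\omega}(\mathbb E\|F-\widehat F\|_q^q)^{1/q}.$$
An estimator is *linear* if $\widehat F=\sum_iy_iw_i$, where the functionals $w_i\in L^q(\mu)$ depend only on $f_1,\dots,f_N$.

**Theorem 3.** *Let $2<q<\infty$ and $N\ge3$. The minimax risk has order $\omega((\log N)^{-\alpha-1})$, and an estimator given by a functional net with three hidden layers attains it. Every linear estimator satisfies*
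$$\mathcal R_q(\widehat F)\ge c_q\,\omega\big((\log N)^{-\alpha-1+\theta_q}\big).$$

**Remark 4.** There is no such gap for $q\le2$. By Lemma 1 below, an orthogonal projection then attains the rate of Theorem 1. Nor is there a gap in the uniform norm on the support of $\mu$ when the $\xi_j$ are bounded. There, nearest neighbor interpolation on an optimal covering has error $O(\omega((\log M)^{-\alpha}))$, and the usual packing and VC dimension argument shows that networks do no better.

For the inputs of Remark 3, Theorem 1 replaces the exponent $\lambda\beta/s$ in (1) by $\lambda(\beta/s+1)$ in every finite moment. For real-valued Lipschitz targets, Theorem 3 improves the $L^q$ bound $(\log N/\log\log N)^{-\alpha}$ of [2]. Our contribution concerns $q>2$. Mean square Hermite approximation is studied in [1], and sharp minimax rates for Lipschitz operators under product measures in [17]. An extra factor $1/\log M$ already occurs in the lower bounds for quadrature in [7].

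The angle $\pi\theta_q$ is the known critical angle for the functional calculus of Markov semigroups [6, 11, 12, 16]. Eskenazis and Ivanisvili [10] combined it with conformal mapping to obtain dimension-free polynomial inequalities. We borrow this point of view. The main new step is to show that the angle constrains every linear operator of low rank, even one that is accurate only on Lipschitz functions.

## 4 Approximation by ReLU networks and by linear operators

Throughout this section $n\ge2$ is an integer, eventually of order $\log M$, and
$$\delta=n^{-\alpha-1},\qquad d=\lceil\delta^{-1/\alpha}\rceil,\qquad \kappa_j=j^{2\alpha+1}.$$

### 4.1 Discretizing and smoothing the functional

Since $z_j=\psi^{-1}(\langle X,\varphi_j\rangle/\rho_j)$, functions of $z=(z_1,\dots,z_d)$ can be regarded as functionals defined $\mu$-almost everywhere. Fix $F\in\mathcal F_\omega$, and define $G(z)=\mathbb E[F(X)\mid z]$ by integrating out the other coordinates. Then
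$$|G(z)-G(y)|\le C\omega(|z-y|_\kappa),\qquad |z|_\kappa^2=\sum_{j\le d}z_j^2/\kappa_j.\tag{4}$$

Let $h_k$ be the orthonormal Hermite polynomials. For $\mathbf k\in\mathbb N_0^d$ put
$$H_{\mathbf k}(z)=\prod_jh_{k_j}(z_j),\qquad \ell_{\mathbf k}=\sum_j\kappa_jk_j,\qquad c_{\mathbf k}=\int FH_{\mathbf k}\,d\mu.$$
Thus $G=\sum c_{\mathbf k}H_{\mathbf k}$. Define $\mathcal L$ by $\mathcal LH_{\mathbf k}=\ell_{\mathbf k}H_{\mathbf k}$. The operators $P_t=e^{-t\mathcal L}$ form a symmetric Markov semigroup. With $z'$ an independent copy of $z$, Mehler's formula reads
$$P_tG(z)=\mathbb E_{z'}\,G\Big(\big(e^{-t\kappa_j}z_j+\sqrt{1-e^{-2t\kappa_j}}\,z_j'\big)_{j\le d}\Big).$$

Comparison with the finite integral $\int_0^\infty-\log(1-e^{-x^{2\alpha+1}})\,dx$ gives
$$\sum_{\mathbf k}e^{-n\delta^2\ell_{\mathbf k}}=\prod_{j\le d}\big(1-e^{-(j/n)^{2\alpha+1}}\big)^{-1}\le e^{C_0n}.\tag{5}$$
Hence $I_K=\{\mathbf k:\ell_{\mathbf k}\le K\delta^{-2}\}$ has at most $e^{(K+C_0)n}$ elements. Let $\Pi$ be the orthogonal projection onto the span of $\{H_{\mathbf k}:\mathbf k\in I_1\}$.

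**Lemma 1.** *For $p\ge2$ and $t\ge0$,*
$$\|F-G\|_p\le C\sqrt p\,\omega(\delta),\qquad\|G-P_tG\|_p\le C\sqrt p\,\omega(\sqrt t),\qquad\|P_tG-c_{\mathbf 0}\|_p\le C\sqrt p\,\omega(e^{-t}).$$

*Proof.* For $Y\ge0$ and $r>0$, (3) gives $\|\omega(Y)\|_p\le(1+\|Y\|_p/r)\omega(r)$. Minkowski's inequality gives $\|(\sum b_j^2z_j^2)^{1/2}\|_p\le\sqrt p\,(\sum b_j^2)^{1/2}$.

The first estimate follows by resampling the coordinates $j>d$, because $\sum_{j>d}\rho_j^2\le C\delta^2$. For the third, (4) and Mehler's formula give $|P_tG(z)-P_tG(z')|\le C\omega(e^{-t}|z-z'|_\kappa)$. Average over $z'$ and use $\sum1/\kappa_j<\infty$.

For the second estimate, let $t>0$ and $\Lambda=C\omega(\sqrt t)/\sqrt t$. By (3) and (4), the function $\inf_y\{G(y)+\Lambda|z-y|_\kappa\}$ is uniformly within $C\omega(\sqrt t)$ of $G$. Mollifying it gives a smooth $G_1$ with
$$|G-G_1|\le2C\omega(\sqrt t),\qquad \sum_j\kappa_j(\partial_jG_1)^2\le\Lambda^2.$$

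We apply the rotation argument of Maurey and Pisier [21]. Choose $a_j\in[0,\pi/2]$ with $\cos a_j=e^{-t\kappa_j}$. Since $\cos a\le e^{-a^2/2}$ on this interval, $a_j^2\le2t\kappa_j$. Put $Z_j(u)=z_j\cos(ua_j)+z_j'\sin(ua_j)$. Conditionally on $Z(u)$, the derivative $\frac d{du}G_1(Z(u))$ is centered normal with variance
$$\sum_ja_j^2(\partial_jG_1)^2\le2t\Lambda^2.$$
Integrating over $u\in[0,1]$ and conditioning on $z$ gives $\|G_1-P_tG_1\|_p\le\Lambda\sqrt{2tp}$. This proves the second estimate. ∎

### 4.2 Constructing neural networks for approximation

Put $t_i=2^i\delta^2$, and let $L$ be the least integer with $t_L\ge\log(1/\delta)$. Then $2^L\le n^C$. For $0\le i<L$ define
$$D_i=P_{t_i}G-P_{t_{i+1}}G=P_{t_i}(G-P_{t_i}G).$$
By Lemma 1 and (3), there is $C_1\ge1$ such that
$$\|D_i\|_p\le\|G-P_{t_i}G\|_p\le C_1\sqrt{p2^i}\,\omega(\delta),\qquad p\ge2.\tag{6}$$
Set $\tau_i=eC_12^i\omega(\delta)$, so that $\tau_i\ge\delta$. Clipping to $[-\tau,\tau]$ takes two ReLU units:
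$$[x]_\tau=\sigma(x+\tau)-\sigma(x-\tau)-\tau.$$
The next proposition turns mean square accuracy at each scale into accuracy in all moments.

**Proposition 1.** *Let $\widetilde D_i$ be possibly random functionals with $(\mathbb E\|\widetilde D_i-\Pi D_i\|_2^2)^{1/2}\le e^{-n}\tau_i$. Then for $2\le q<\infty$,*
$$\Big(\mathbb E\Big\|F-c_{\mathbf 0}-\sum_{i<L}[\widetilde D_i]_{\tau_i}\Big\|_q^q\Big)^{1/q}\le C\big(q+n^Ce^{-n/q}\big)\omega(\delta)\le C_q\,\omega(\delta).$$

*Proof.* In this proof, norms include the expectation. We have
$$F-c_{\mathbf 0}-\sum_{i<L}D_i=(F-G)+(G-P_{t_0}G)+(P_{t_L}G-c_{\mathbf 0}),$$
which has norm at most $C\sqrt q\,\omega(\delta)$ by Lemma 1. It remains to sum the errors $\|D_i-[\widetilde D_i]_{\tau_i}\|_q$.

If $2^i\le q$, the error is at most $\|D_i\|_q+\tau_i\le C\sqrt{q2^i}\,\omega(\delta)$. These terms add up to at most $Cq\,\omega(\delta)$.

If $p=2^i>q$, then (6) gives $\|D_i\|_p\le\tau_i/e$. Therefore
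$$\|D_i-[D_i]_{\tau_i}\|_q^q\le\tau_i^{q-p}\|D_i\|_p^p\le\tau_i^qe^{-2^i}.$$
Since $t_i\ell_{\mathbf k}>2^i$ outside $I_1$, we also have
$$\|D_i-\Pi D_i\|_2\le e^{-2^i}\|G-P_{t_i}G\|_2\le e^{-2^i}\tau_i.$$
Clipping is bounded and 1-Lipschitz, so
$$\big\|[D_i]_{\tau_i}-[\widetilde D_i]_{\tau_i}\big\|_q^q\le(2\tau_i)^{q-2}\tau_i^2\big(e^{-2^i}+e^{-n}\big)^2.$$
The error at level $i$ is thus at most $C\tau_i(e^{-2^i/q}+e^{-n/q})$. We conclude using $\sum_i2^ie^{-2^i/q}\le Cq$ and $2^L\le n^C$. ∎

Next we express the $H_{\mathbf k}$ through univariate functions. Let $\eta=e^{-C_2n}$, with $C_2$ large enough that $3d\eta\le1$.

**Lemma 2.** *There are step functions $s_k$, $0\le k\le\delta^{-2}$, and a continuous piecewise linear function $\phi$, each with at most $n^C/\eta$ pieces, such that*
$$\widetilde H_{\mathbf k}(z)=\phi\Big(\sum_{j\le d}s_{k_j}(z_j)\Big)\quad\text{satisfies}\quad\|H_{\mathbf k}-\widetilde H_{\mathbf k}\|_2\le6d\eta,\qquad\mathbf k\in I_1.$$

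*Proof.* Let $B=\lceil\eta^{-1}\log(3^{\delta^{-2}}/\eta)\rceil$. Let $i_k(x)$ be an integer in $[-B,B]$ nearest to $\eta^{-1}\log|h_k(x)|$, with value $-B$ at zeros of $h_k$. Let $o_k$ be the indicator of $\{h_k<0\}$, and put $\tilde h_k=(-1)^{o_k}e^{\eta i_k}$. Then
$$|h_k-\tilde h_k|\le\eta|h_k|+\eta+e^{-\eta B}h_k^2.$$
Hypercontractivity gives $\|h_k\|_4^2\le3^k$ [13, Chapter 5], so $\|h_k-\tilde h_k\|_2\le3\eta$. By independence,
$$\Big\|H_{\mathbf k}-\prod_j\tilde h_{k_j}(z_j)\Big\|_2\le(1+3\eta)^d-1\le6d\eta.$$

Put $s_k=(d+1)i_k+o_k$. It has $O(kB)$ jumps, because $h_k$ has degree $k$. The integer $\sum_js_{k_j}(z_j)$ has size $O(d^2B)$. Its quotient and remainder modulo $d+1$ are $\sum_ji_{k_j}(z_j)$ and $\sum_jo_{k_j}(z_j)$, which determine the product above. Let $\phi$ interpolate this dependence at the integers. ∎

**Proposition 2.** *For each $F\in\mathcal F_\omega$ there is a net $\Theta$ with at most $e^{Cn}$ weights, of the form described in Theorem 1, such that $\|F-\Theta\|_q\le C_q\omega(\delta)$ for all $q<\infty$.*

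*Proof.* Define
$$\widetilde D_i=\sum_{\mathbf k\in I_1}\big(e^{-t_i\ell_{\mathbf k}}-e^{-2t_i\ell_{\mathbf k}}\big)c_{\mathbf k}\widetilde H_{\mathbf k}.\tag{7}$$
Since $|c_{\mathbf k}|\le C$, a sufficiently large $C_2$ gives
$$\|\widetilde D_i-\Pi D_i\|_2\le C|I_1|d\eta\le e^{-n}\tau_i/2.$$
By Proposition 1, it suffices to realize $c_{\mathbf 0}+\sum_i[\widetilde D_i]_{\tau_i}$.

Take $v_j=\varphi_j$ for $j\le d$. Each $s_k(z_j)$ is a step function of $\langle f,\varphi_j\rangle$. The first hidden layer computes these functions, with each jump replaced by a ramp made of two units. The second computes $\phi$, once for each $\mathbf k\in I_1$. The third clips the sums (7) and contains one constant unit. Every layer has at most $e^{Cn}$ units. The target enters only through the $c_{\mathbf k}$, in the third layer and the output.

The $\xi_j$ have no atoms. We can therefore make the ramps so steep that they affect only an event of probability at most $e^{-n}$. On this event they change the output by at most $2\sum_i\tau_i\le n^C\omega(\delta)$. The additional error is at most $n^Ce^{-n/q}\omega(\delta)$. ∎

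### 4.3 Constructing an optimal linear method

Let $2<q<\infty$ and $b=1/(2\theta_q)>1$. We use the spectral filter $Q(x)=\exp(-x-x^b)$.

**Proposition 3.** *There is a deterministic linear method of rank $e^{Cn}$ whose error on $\mathcal F_\omega$ is at most $C_q\omega(n^{\theta_q}\delta)$.*

*Proof.* Put $t=n^{1/b}\delta^2$. Lemma 4 in the Appendix and Lemma 1 give
$$\|G-Q(t\mathcal L)G\|_q\le C_q\|G-P_tG\|_q\le C_q\omega(n^{\theta_q}\delta).\tag{8}$$
Since $x^b\ge x-1$ for $x\ge0$, we have $Q(t\ell)\le e^ne^{-n\delta^2\ell}$. Let $K=C_0+5$ and
$$W=\sum_{\mathbf k\notin I_K}Q(t\ell_{\mathbf k})^2H_{\mathbf k}^2.$$
By (5), $\int W\,d\mu\le e^{(2-K+C_0)n}=e^{-3n}$. Hence $\Omega=\{W\le e^{-2n}\}$ satisfies $\mu(\Omega^c)\le e^{-n}$. This set does not depend on $F$, so
$$AF=c_{\mathbf 0}+\mathbf 1_\Omega\sum_{\mathbf k\in I_K\setminus\{\mathbf 0\}}Q(t\ell_{\mathbf k})c_{\mathbf k}H_{\mathbf k}$$
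is a linear method of rank $|I_K|$.

On $\Omega$, the Cauchy–Schwarz inequality gives $|Q(t\mathcal L)G-AF|\le Ce^{-n}$. On its complement,
$$\|(G-AF)\mathbf 1_{\Omega^c}\|_q\le\|G-c_{\mathbf 0}\|_{2q}\,e^{-n/(2q)}.$$
Both errors are at most $C_q\delta\le C_q\omega(\delta)$. Combine them with (8) and the bound for $F-G$. ∎

### 4.4 A lower bound for networks

Let $\Xi$ be the distribution function of $\xi_j$, which is Lipschitz. Define
$$U(f)=\big(\Xi(\langle f,\varphi_j\rangle/\rho_j)\big)_{j\le n}.$$
Then $U(X)$ is uniform on $[0,1]^n$. Lipschitz constants on this cube refer to the Euclidean distance.

**Lemma 3.** *There is $c_0>0$ with the following property. If $R\ge1$ and $u:[0,1]^n\to[-1,1]$ is $2\pi\sqrt R$-Lipschitz, then*
$$c_0\,\omega\big(n^{-\alpha-1/2}R^{-1/2}\big)\,u\circ U\in\mathcal F_\omega.$$

*Proof.* Put $r=n^{-\alpha-1/2}R^{-1/2}\le1$. The map $U$ is $Cn^{\alpha+1/2}$-Lipschitz. By (3),
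$$|u(U(f))-u(U(g))|\le C\min\{1,\|f-g\|/r\}\le C\omega(\|f-g\|)/\omega(r).$$
The condition at $0$ holds when $c_0\le1$. ∎

Lemma 5 in the Appendix provides finitely many $2\sqrt n$-Lipschitz functions $g_v:[0,1]^n\to[0,1]$ whose *cells* $\{g_v>0\}$ are disjoint, with
$$\sum_v|\{g_v=1\}|\ge\frac14,\qquad\sum_v|\{g_v>0\}|^2\le10e^{-c_1n}.\tag{9}$$
Every signed sum of the $g_v$ is $4\sqrt n$-Lipschitz. By Lemma 3 with $R=n$, for all signs $\varepsilon=(\varepsilon_v)$,
$$F_\varepsilon=a\sum_v\varepsilon_v\,g_v\circ U\in\mathcal F_\omega,\qquad a=c_0\omega(\delta).\tag{10}$$

**Proposition 4.** *If $M\ge3$ and $n\ge C\log M$, then some $F_\varepsilon$ satisfies $\|F_\varepsilon-\Theta\|_1>a/40$ for all $\Theta\in\mathcal N_M$.*

*Proof.* Suppose that each $F_\varepsilon$ has an approximant $\Theta_\varepsilon\in\mathcal N_M$ with error at most $a/40$. Let $E$ be the event that $g_v(U(X))=1$ for some $v$. The probability that $E$ occurs and $\Theta_\varepsilon$ has the wrong sign is at most $1/40$. By Fubini's theorem, for each $\varepsilon$ we can freeze $(\xi_j)_{j>n}$ so that this remains true.

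After deleting unused units, we obtain ReLU networks in $\xi_1,\dots,\xi_n$ with at most $M$ hidden units. They all fit into one architecture, in which every unit receives all inputs and all earlier units. A ReLU architecture with $P$ parameters and $M$ units has VC dimension $O(PM)$ [4]. Ours therefore has VC dimension $O((M+n)^3)$.

Draw $m=\lfloor e^{c_1n/2}/18\rfloor$ independent copies of $(\xi_1,\dots,\xi_n)$ conditioned on $E$. By (9), they fall in distinct cells with probability at least $3/4$. For uniformly random $\varepsilon$, the expected proportion of sign errors is at most $1/10$. So there are $m$ points in distinct cells on which this expectation is at most $2/15$.

By Markov's inequality, at least one third of all labelings of these points lie within Hamming distance $m/5$ of a labeling realized by the architecture. By Hoeffding's inequality, such a Hamming ball contains a fraction at most $e^{-0.18m}$ of all labelings. The architecture thus realizes at least $e^{0.18m}/3$ labelings. Sauer's lemma now forces its VC dimension to be at least $cm$. This is impossible when $n\ge C\log M$ with $C$ large. ∎

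### 4.5 A lower bound for linear methods

We identify $[0,1)^n$ with the torus $\mathbb T^n$, and write $e_k(x)=e^{2\pi ik\cdot x}$ for $k\in\mathbb Z^n$. In this subsection functions are complex valued and all constants depend only on $q$.

**Proposition 5.** *Let $2<q<\infty$. There are $c_q,C_q>0$ with the following property. Let $R$ be an integer with $1\le R\le c_qn$. Let $B$ be a random linear map of rank at most $M\le e^{c_qn}$ from the trigonometric polynomials on $\mathbb T^n$ into $L^q(\mu)$. Suppose that*
$$\big(\mathbb E\|u\circ U-Bu\|_q^q\big)^{1/q}\le\tfrac14\tag{11}$$
*whenever $|u|\le1$ and $u$ is $2\pi\sqrt R$-Lipschitz. Then $R\le C_qn^{1-2\theta_q}$.*

*Proof.* The proof has four steps.

**Step 1. We replace $B$ by a Fourier multiplier.** Put
$$\chi(k)=\mathbb E\int Be_k\cdot\overline{e_k\circ U}\,d\mu,$$
and let $T_\chi$ be the operator with $T_\chi e_k=\chi(k)e_k$. Write $u_y=u(\cdot+y)$ and $\Delta_y=u_y\circ U-Bu_y$. Checking on characters shows that
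$$u(x)-T_\chi u(x)=\mathbb E\int\Delta_{x-U(f)}(f)\,d\mu(f).$$
Apply Jensen's inequality and substitute $y=x-U(f)$. For $u$ as in (11), this gives
$$\|u-T_\chi u\|_{L^q(\mathbb T^n)}^q\le\int_{\mathbb T^n}\mathbb E\|\Delta_y\|_q^q\,dy\le4^{-q}.$$

Let $V$ be the probability density on $\mathbb T$ proportional to $\cos^{2R}(\pi x)$. Then
$$\widehat V(\pm1)=\frac R{R+1},\qquad\int\frac{(V')^2}V=\frac{4\pi^2R^2}{2R-1}\le4\pi^2R.$$
Put $V_n=V^{\otimes n}$. For a unit vector $v$, the cross terms in $\int(\partial_vV_n)^2/V_n$ vanish. The Cauchy–Schwarz inequality therefore gives $\int|\partial_vV_n|\le2\pi\sqrt R$. So $V_n*u$ is admissible in (11) whenever $|u|\le1$.

The operator $Tu=T_\chi(V_n*u)$, with multiplier $m=\chi\widehat V_n$, consequently satisfies
$$\|Tu\|_{L^q(\mathbb T^n)}\le\tfrac54\|u\|_\infty,\qquad|m(k)|\le\tfrac54.\tag{12}$$

Let $P$ be the random orthogonal projection in $L^2(\mu)$ onto the span of the functions $B(V_n*e_k)$. By (11), $\mathbb E\|B(V_n*e_k)\|_2^2\le4$. Hence $|m(k)|^2\le4\,\mathbb E\|P(e_k\circ U)\|_2^2$. The functions $e_k\circ U$ are orthonormal and $P$ has rank at most $M$, so
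$$\sum_k|m(k)|^2\le4M.\tag{13}$$

If $|k|^2\le R$, then (11) gives $|1-\chi(k)|\le1/4$. For $k\in\{-1,0,1\}^n$ we have $0\le1-\widehat V_n(k)\le|k|^2/R$. Using (12) when $|k|^2>R$, we obtain
$$|1-m(k)|\le\tfrac14+2|k|^2/R,\qquad k\in\{-1,0,1\}^n.\tag{14}$$

**Step 2. We encode the multiplier in one polynomial.** Define
$$\Phi(\zeta)=\sum_{k\in\{-1,0,1\}^n}m(k)\,(\zeta/2)^{|k|^2}(1-\zeta)^{n-|k|^2}.$$
For $\zeta\in[0,1]$ the weights form a probability distribution under which $|k|^2$ has mean $n\zeta$. By (14),
$$|\Phi(\zeta)|\ge\tfrac12\qquad\text{for }0\le\zeta\le R/(50n).\tag{15}$$

By (13) and the Cauchy–Schwarz inequality,
$$|\Phi(\zeta)|\le2\sqrt M\big(1-2\operatorname{Re}\zeta+\tfrac32|\zeta|^2\big)^{n/2}.$$
Fix $\theta'\in(\theta_q,1/2)$ and put $c_2=\frac12\cos(\pi\theta')$. Then
$$|\Phi(\zeta)|\le2\sqrt M\,e^{-c_2n|\zeta|}\qquad\text{for }|\arg\zeta|\le\pi\theta',\ |\zeta|\le c_2.\tag{16}$$

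**Step 3. We bound $\Phi$ up to the critical angle.** Let $r_0=(q+2)/2$ and $r_0\le r<q$. For small $a\in\mathbb C$, define on $\mathbb T$
$$g(x)=1+a\cos2\pi x,\qquad g^*=\frac{|g|^{r-2}g}{\int|g|^r},\qquad\zeta_r(a)=a\int\overline{g^*(x)}\cos2\pi x\,dx.$$
Both functions are even, and $\int g\,\overline{g^*}=1$. Thus $\widehat g(k)\overline{\widehat{g^*}(k)}$ equals $\zeta_r(a)/2$ at $k=\pm1$, equals $1-\zeta_r(a)$ at $k=0$, and vanishes elsewhere. Parseval's identity gives
$$\Phi(\zeta_r(a))=\int_{\mathbb T^n}T(g^{\otimes n})\,\overline{(g^*)^{\otimes n}}.$$
By (12) and Lemma 6 in the Appendix,
$$|\Phi(\zeta_r(a))|\le C/(q-r).\tag{17}$$

The function $\zeta_r(a)$ is real analytic in $(a,r)$. It is even in $a$, as the shift $x\mapsto x+1/2$ shows. Expanding $g^*$ gives, uniformly for $r\in[r_0,q]$,
$$\zeta_r(a)=\tfrac12a\big((r-1)\operatorname{Re}a-i\operatorname{Im}a\big)+O(|a|^4).$$
Take $a=t(1+i\sqrt{r-1})$ with small $t\ge0$. Since $2\sqrt{r-1}+i(r-2)=re^{i\pi\theta_r}$,
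$$\zeta_r(a)=\tfrac12r\sqrt{r-1}\;t^2e^{i\pi\theta_r}\big(1+O(t^2)\big).$$
Hence there are $C_3,x_0>0$, independent of $r$, such that this curve is a graph over $0<|\zeta|\le x_0$ in polar coordinates, with
$$|\arg\zeta-\pi\theta_r|\le C_3|\zeta|.$$
Replacing $a$ by $\bar a$ gives the conjugate curve.

Put $D=C_3/\sin(\pi\theta_{r_0})$. Decrease $x_0$ so that $x_0\le\min\{c_2,1/D\}$ and the first curve stays in $0<\arg\zeta<\pi\theta'$. Put $c_4=c_2x_0/8$, and choose $c_q=\min\{2c_4,x_0\}$.

By (16), $|\Phi|\le2$ on the arc $|\zeta|=x_0$ between the two curves. With (17), the maximum principle yields
$$|\Phi(\zeta)|\le\frac C{q-r}\qquad\text{if }|\zeta|\le x_0\text{ and }|\arg\zeta|\le\pi\theta_r-C_3|\zeta|.\tag{18}$$

**Step 4. We apply a Phragmén–Lindelöf argument.** We need an elementary fact. If $|\arg y|\le\vartheta<\pi/2$ and $x>0$, then $y+x$ has distance at least $x\sin\vartheta$ from both boundary lines of this sector. Therefore
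$$\vartheta-|\arg(y+x)|\ge\frac{x\sin\vartheta}{|y+x|}.\tag{19}$$

Let $\zeta=w/(1+Dw)$, where $0<|w|\le x_0$ and $|\arg w|\le\pi\theta_r$. Then $|w|/2\le|\zeta|\le|w|$. Since $1/\zeta=1/w+D$, (19) shows that $\zeta$ lies in the region of (18).

Define $\Psi(w)=\Phi(w/(1+Dw))$. Given $0<|w|\le x_0$ and $|\arg w|<\pi\theta_q$, take the least $r\ge r_0$ with $|\arg w|\le\pi\theta_r$. As $r\mapsto\theta_r$ is Lipschitz on $[r_0,q]$, (18) and (16) give
$$|\Psi(w)|\le\frac C{\pi\theta_q-|\arg w|},\qquad|\Psi(w)|\le2\sqrt M\,e^{-c_2n|w|/2}.\tag{20}$$

Put $w_0=R/(100n)\le x_0/2$ and $b=1/(2\theta_q)$. On the sector $|w|\le x_0/2$, $|\arg w|\le\pi\theta_q$, consider
$$Z(w)=\frac{w_0\,\Psi(w+w_0)}{w+w_0}\,\exp\big(c_4n(2w/x_0)^b\big).$$
This function is continuous on the sector and holomorphic inside it. By (19) and (20), its first factor is bounded by a constant. On the two straight sides, the exponential has modulus one. On the arc we have $|w+w_0|\ge x_0/2$, so (20) gives
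$$|Z|\le2\sqrt M\,e^{-2c_4n}e^{c_4n}\le2.$$
By the maximum principle, $|Z(w_0)|\le C$.

On the other hand, (15) gives $|\Psi(2w_0)|\ge1/2$. Hence $nw_0^b\le C$, which means $R\le C_qn^{1-2\theta_q}$. ∎

### 4.6 Proof of main results

It suffices to treat large $M$ and $N$. For bounded values, the zero functional gives the upper bounds and monotonicity gives the lower bounds. We use (3) to absorb constants inside $\omega$.

*Proof of Theorem 1.* Apply Proposition 2 with $n=\lfloor c\log M\rfloor$ for the upper bound. For the lower bound, apply Proposition 4 with $n=\lceil C\log M\rceil$ and use $\|\cdot\|_q\ge\|\cdot\|_1$. ∎

*Proof of Theorem 2.* The upper bound is Proposition 3 with $n=\lfloor c\log M\rfloor$.

For the lower bound, let $A$ be a linear method of rank $M$, extended to complex functionals by linearity. With the constants of Proposition 5, take
$$n=\lceil c_q^{-1}\log M\rceil,\qquad R=\lfloor C_qn^{1-2\theta_q}\rfloor+1.$$
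For large $M$ we have $R\le c_qn$. So (11) must fail for $Bu=A(u\circ U)$ and some admissible $u$. The real or the imaginary part of $u\circ U$ then has error greater than $1/8$. By Lemma 3, some $F\in\mathcal F_\omega$ has error at least
$$\frac{c_0}8\,\omega\big(n^{-\alpha-1/2}R^{-1/2}\big)\asymp\omega\big((\log M)^{-\alpha-1+\theta_q}\big).\qquad∎$$

*Proof of Theorem 3.* For a linear estimator, averaging over the noise does not increase the risk. It produces the random linear method $AF=\sum_iF(f_i)w_i$ of rank $N$. The last assertion therefore follows from Theorem 2.

For the upper bound, take $n=\lfloor c\log N\rfloor$. In the net of Proposition 2, replace $c_{\mathbf k}$ by
$$\hat c_{\mathbf k}=\frac1N\sum_iy_iH_{\mathbf k}(f_i).$$
We have $F(X)^2\le C(1+\sum_j\rho_j^2z_j^2)$ and $\mathbb E[z_j^2h_k(z_j)^2]=2k+1$. Hence $\mathbb E|\hat c_{\mathbf k}-c_{\mathbf k}|^2\le n^C/N$ for $\mathbf k\in I_1$.

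The root mean square change in (7) is thus at most $C|I_1|n^CN^{-1/2}$. For small $c$ and large $N$, this is below $e^{-n}\tau_i/2$, so Proposition 1 applies. The ramps are handled as before. The constant term contributes $(\mathbb E|\hat c_{\mathbf 0}-c_{\mathbf 0}|^q)^{1/q}\le C_qN^{-1/2}$, by the Marcinkiewicz–Zygmund inequality. The risk is therefore at most $C_q\omega(\delta)$.

For the minimax lower bound, take $n=\lceil C\log N\rceil$ and use (10) with independent uniform signs. Consider the event that a fresh input has $g_v\circ U=1$ for a cell $v$ containing no training input. By (9), its probability is at least $1/4-10Ne^{-c_1n}\ge1/8$. Given all the inputs, on this event $\varepsilon_v$ is independent of the responses. Every estimator therefore has average $L^1(\mu)$ error at least $a/8$. ∎

## 5 Discussion

We have determined the exact rates of functional ReLU networks and of linear methods for targets with a prescribed modulus of continuity. Their exponents differ by $\theta_q$ for every $2<q<\infty$, without any sparsity or compositional assumption on the target.

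The proofs explain the difference. The best mean square rate comes from oscillating expansions, which can be very large on rare inputs. A linear method can control these inputs only by a gentler frequency cutoff, and Theorem 2 gives the exact cost. A network controls them with two ReLU units per scale. No bit extraction is involved, and the weights depend continuously on the target, as required by the nonlinear widths used in [19, 24].

Theorem 2 concerns maps that are linear in the target. It does not cover nonlinear selection from a fixed linear space, such as best polynomial approximation in $L^q$, which is related to the heat smoothing question of Mendel and Naor [18]. We also do not know whether one hidden layer attains the rate of Theorem 1 for $q>2$. Dependent coefficients in (2), and moduli of continuity in $L^p([-1,1]^s)$ with $p\ne2$, are further natural cases.

## 6 Appendix

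The three lemmas below adapt known arguments. We prove them because their constants must not depend on the dimension.

The first is a case of the functional calculus at the critical angle; compare [6, 11]. We use the following theorem [16]: a symmetric Markov semigroup extends to a holomorphic contraction semigroup on complex $L^q$, $2<q<\infty$, in the sector $|\arg t|<\pi/2-\pi\theta_q$. With $S=\{\zeta:|\arg\zeta|\le\pi\theta_q\}\cup\{0\}$, the Hille–Yosida theorem then gives
$$\|(\zeta-t\mathcal L)^{-1}\|_{q\to q}\le1/\operatorname{dist}(\zeta,S),\qquad\zeta\notin S,\ t>0.\tag{21}$$

**Lemma 4.** *Let $2<q<\infty$, $b=1/(2\theta_q)$ and $Q(x)=e^{-x-x^b}$. For every $t>0$ and every function $G\in L^q$ of $z$,*
$$\|G-Q(t\mathcal L)G\|_q\le C_q\|G-P_tG\|_q.$$

*Proof.* We have $1-Q(\zeta)=(1-e^{-\zeta})(1+Y(\zeta))$, where
$$Y(\zeta)=\frac{e^{-\zeta}(1-e^{-\zeta^b})}{1-e^{-\zeta}},\qquad Y(0)=0.$$
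The function $Y$ is holomorphic for $\operatorname{Re}\zeta>0$. Fix $\gamma>0$ with $\pi\theta_q+\gamma<\pi/2$. Let $\Gamma$ be the positively oriented boundary of the region
$$|\arg\zeta|\le\pi\theta_q+\gamma(1+|\zeta|)^{-b}.$$
In this region $\operatorname{Re}\zeta^b\ge-b\gamma$ and $\operatorname{Re}\zeta\ge c_q|\zeta|$. Hence
$$|Y(\zeta)|\le C_q\min\{1,|\zeta|\}^{b-1}e^{-c_q|\zeta|}.$$
On $\Gamma$, (21) bounds the resolvent by $C_q(1+|\zeta|)^b/|\zeta|$. Since $b>1$, the integral
$$\frac1{2\pi i}\int_\Gamma Y(\zeta)(\zeta-t\mathcal L)^{-1}d\zeta$$
converges absolutely and has norm at most $C_q$. By Cauchy's formula it multiplies $H_{\mathbf k}$ by $Y(t\ell_{\mathbf k})$. By density it equals $Y(t\mathcal L)$, and the factorization of $1-Q$ proves the lemma. ∎

The second lemma uses random additive shifts, as in the partitions of [20].

**Lemma 5.** *There is an absolute constant $c_1>0$ such that, for every $n$, there are $2\sqrt n$-Lipschitz functions $g_v:[0,1]^n\to[0,1]$, $v\in\{-1,1\}^n$, with disjoint cells, satisfying (9).*

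*Proof.* Let $\gamma_v$ be independent standard Gumbel variables, and put
$$S_v(x)=v\cdot x+\gamma_v,\qquad g_v=\min\Big\{1,\ \sigma\big(S_v-\max_{v'\ne v}S_{v'}\big)\Big\}.$$
The Lipschitz bound and the disjointness are immediate.

Let $p_v(x)=\prod_je^{v_jx_j}/(2\cosh x_j)$. The variables $e^{-S_v(x)}$ are independent exponentials with rates proportional to $p_v(x)$. Hence
$$\mathbb P(g_v(x)>0)=p_v(x),\qquad\mathbb P(g_v(x)=1)=\frac{p_v(x)}{p_v(x)+e(1-p_v(x))}\ge\frac{p_v(x)}e.$$
Call the two sums in (9) $\Sigma_1$ and $\Sigma_2$. Then $\mathbb E\Sigma_1\ge1/e$, and
$$\mathbb E\Sigma_2\le\sum_v\iint\sqrt{p_v(x)p_v(y)}\,dx\,dy=\bigg[\sum_\pm\Big(\int_0^1\sqrt{\frac{e^{\pm x}}{2\cosh x}}\,dx\Big)^2\bigg]^n=e^{-c_1n}.$$
Here $c_1>0$ because the Cauchy–Schwarz inequality is strict. Some realization therefore has $\Sigma_1-e^{c_1n}\Sigma_2/10\ge1/e-1/10>1/4$. Since $\Sigma_1\le1$, it satisfies both inequalities in (9). ∎

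The last lemma combines a translation invariant case of Pisier's factorization theorem [22] with Marcinkiewicz interpolation. Norms in it are taken on $\mathbb T^n$.

**Lemma 6.** *Let $2<q<\infty$, and let $T$ be convolution with a trigonometric polynomial such that $\|Tu\|_q\le2\|u\|_\infty$ for all bounded $u$. Then, for $(q+2)/2\le r<q$ and bounded $g$,*
$$\Big|\int Tg\cdot|g|^{r-2}\bar g\Big|\le\frac{C_q}{q-r}\|g\|_r^r,$$
*where $C_q$ depends only on $q$.*

*Proof.* Let $|u|\le1$, $w=\|u\|_1>0$ and $J=\lfloor1/w\rfloor$. Take independent uniformly random translates $u_1,\dots,u_J$ of $u$, and put
$$\tilde u_i=u_i\prod_{j\ne i}(1-|u_j|).$$
Then $\sum_i|\tilde u_i|\le1$. Since $q\ge2$, averaging over random signs gives
$$\sum_i\|T\tilde u_i\|_q^q\le\mathbb E_\pm\Big\|T\sum_i\pm\tilde u_i\Big\|_q^q\le2^q.$$
Given $u_i$, the mean of $\tilde u_i$ is $(1-w)^{J-1}u_i$, and $(1-w)^{J-1}\ge1/e$. Jensen's inequality and translation invariance give $Je^{-q}\|Tu\|_q^q\le2^q$. As $J\ge1/(2w)$, we obtain $\|Tu\|_q\le Cw^{1/q}$.

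The multiplier of $T$ is bounded by 2, so also $\|T\|_{2\to2}\le2$. Consequently, if $|u|\le\mathbf 1_E$ and $|v|\le\mathbf 1_{E'}$, then
$$\Big|\int Tu\cdot\bar v\Big|\le C|E|^{1/p}|E'|^{1-1/p},\qquad p\in\{2,q\}.$$

For $i\in\mathbb Z$ let $E_i=\{2^i\le|g|<2^{i+1}\}$ and $w_i=2^{ir}|E_i|$, so that $\sum_iw_i\le\|g\|_r^r$. Then
$$\Big|\int_{E_j}T(g\mathbf 1_{E_i})\,|g|^{r-2}\bar g\Big|\le C_q\,2^{(i-j)(1-r/p)}w_i^{1/p}w_j^{1-1/p}.$$
Use $p=q$ when $i\le j$ and $p=2$ when $i>j$. For each fixed value of $i-j$, Hölder's inequality bounds the sum of $w_i^{1/p}w_j^{1-1/p}$ by $\|g\|_r^r$. The two remaining geometric series sum to at most $C_q/(q-r)+C_q/(r-2)$. Since $r-2\ge q-r$, the lemma follows. ∎
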